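# Third-Order Accuracy of the Modified Likelihood Root for Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified likelihood root $r^\star$ in exponential families supported on a lattice, where the standard proofs of its accuracy do not apply. We show that nuisance parameters can restore that accuracy in full: with no continuity correction or randomization, $r^\star$ is standard normal with error $O(n^{-3/2})$ for almost every value of the nuisance parameter. Eight nuisance parameters suffice under a nondegeneracy condition, which is automatic if the matrix behind the nuisance parameter adjustment has rank at least 31. Under the same conditions $r^\star$ is more accurate than the exact conditional test and its mid-$p$ version. When that matrix is nonsingular, we describe the exceptional parameter values by a sharp Diophantine threshold and show that three or fewer nuisance parameters never suffice.

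## 1. Introduction

Many of the $p$-values reported in practice come from counts, through logistic regression or the analysis of contingency tables. Their null distribution is only approximately uniform, and for the usual one-sided likelihood tests the error is of order $n^{-1/2}$. For continuous data the modified likelihood root $r^\star$ reduces this error to $O(n^{-3/2})$ (Barndorff-Nielsen, 1986). For discrete data this third-order accuracy is generally taken to be lost, because a lattice statistic has atoms of size $n^{-1/2}$. We show that it survives when there are enough nuisance parameters.

Let $(u_i,v_i)\in\mathbb Z\times\mathbb Z^d$, $i=1,\dots,n$, be a random sample from a linear exponential family, with sum $S=(U,V)$ and log-likelihood
$$
l(\theta)=\psi U+\lambda^\top V-nK(\theta),\qquad \theta=(\psi,\lambda).
$$
Here $\psi$ is the parameter of interest, $d$ is fixed, and $\theta_0=(\psi_0,\lambda_0)$ is the true value. This covers log-linear models, and logistic regression with categorical covariates that are either sampled or replicated. Write $l_{\rm p}(\psi)=l(\psi,\hat\lambda_\psi)$ for the profile log-likelihood, $j$ for the observed information, and $j_{\rm p}=-l_{\rm p}''$. Then
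$$
r=\operatorname{sign}(\hat\psi-\psi_0)\,[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi_0)\}]^{1/2},\qquad r^\star=r+\frac1r\log\frac qr,
$$
$$
q=(\hat\psi-\psi_0)\,j_{\rm p}^{1/2}(\hat\psi)\left\{\frac{|j_{\lambda\lambda}(\hat\theta)|}{|j_{\lambda\lambda}(\psi_0,\hat\lambda_{\psi_0})|}\right\}^{1/2}.
$$
We define $r^\star$ by continuity at $r=0$, and arbitrarily when $\hat\theta$ does not exist.

Tang and Reid (2022), extending Cakmak et al. (1998), showed that $r^\star$ is a shift and rescaling of $r$ up to $O_p(n^{-3/2})$, and illustrated this in logistic regression. Their expansion is algebraic, so it does not say whether the adjusted statistic is normal to that order when the data are discrete. Without nuisance parameters it is not, because of the oscillating term of Esseen (1945); see Brown, Cai and DasGupta (2002). With nuisance parameters, existing theory compares $r^\star$ with discrete conditional $p$-values. Continuity-corrected formulas approximate the exact conditional $p$-value (Skovgaard, 1987), and the uncorrected formula approximates the mid-$p$ value to second order (Davison, Fraser and Reid, 2006). Pierce and Peters (1999) argued that the uncorrected formula is preferable to the exact test.

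We prove that
$$
\sup_t|\Pr(r^\star\le t)-\Phi(t)|=O(n^{-3/2}) \tag{1}
$$
under conditions on the slope and curvature of the null hypothesis, viewed as a surface in the space of means. For example, (1) holds for the test of conditional independence in a multinomial $2\times2\times N$ table, for almost all null cell probabilities, as soon as $N\ge4$. Under our conditions the exact conditional test has error of order $n^{-1/2}$ and the mid-$p$ test has error of order $n^{-1}$. We know of no earlier proof of (1) in a lattice model.

The event $r^\star\le t$ has the form $U\le F(V)$, so the effect of discreteness is an average of the fractional part of $F(V)$. We need this fractional part to be equidistributed at resolution $1/n$. The closest statistical results use a continuous component (Bai and Rao, 1991), or Diophantine conditions for linear statistics (Decrouez and Hall, 2013; Angst and Poly, 2017). In lattice point counting, Bentkus and Götze (1997) reached the corresponding resolution for quadratic forms, while the estimates of Müller (1999) and Guo (2012) for general curved surfaces lose a power. At resolution $1/n$ our $F$ is cubic. We show that either the cubic term produces enough cancellation, or it vanishes on a subspace, and in thin slabs around that subspace the method of Bentkus and Götze applies.

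Section 2 gives the assumptions and §3 the main theorems. We prove a converse in §4 and treat examples in §5. The exponential sums are estimated in §6.

### 1.1 Notation

Write $\mu=\nabla K(\theta)=(\tau,\chi)$ for the mean parameter, with true value $\mu_0=(\tau_0,\chi_0)$. The hypothesis $\psi=\psi_0$ is the graph $\tau=f(\chi)$ of an analytic function. Put
$$
\nu=f'(\chi_0),\qquad A=f''(\chi_0),\qquad B=f'''(\chi_0),\qquad k=\operatorname{rank}A .
$$
For the symmetric trilinear form $B$, let $B(x)=B(x,x,x)$ and let $B[h]$ be the matrix $B(h,\cdot,\cdot)$.

For a vector, $|x|$ is the Euclidean norm and $\|x\|$ is the distance to the nearest integer vector. For a matrix, $|M|$ is the determinant and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values. The approximation exponent of the slope is
$$
\omega=\sup\{w:\ \|m\nu\|\le m^{1-w}\text{ for infinitely many }m\in\mathbb N\}.
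$$
It equals $1+1/d$ for almost every vector in $\mathbb R^d$, and is infinite for rational vectors.

We write $e(x)=e^{2\pi ix}$, and $a\lesssim b$ for $a=O(b)$. Constants may depend on the model, the statistic and $\theta_0$, but not on $n$, $t$ or the frequency $m$. Throughout, $n$ is large.

A family of smooth functions $a(y)$ is *admissible* if, for some $c>0$, each derivative of order zero or more is $O(e^{-c|y|^2})$ uniformly over the family. For a large constant $\kappa\ge2$, Fourier inversion of $a(y)e^{\pi|y|^2/\kappa}$ then gives
$$
a(y)=e^{-\pi|y|^2/\kappa}\int \check a(\xi)\,e(\xi^\top y)\,d\xi, \tag{2}
$$
where $\check a$ decays faster than any power of $|\xi|$, uniformly over the family.

## 2. Background and Assumptions

We use the following conditions.

**Assumption 1.** The point $\theta_0$ is interior to the natural parameter space.

**Assumption 2.** The differences of the support points of $(u_1,v_1)$ generate $\mathbb Z^{d+1}$.

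**Assumption 3.** At least one of the following holds.

(a) There is a subspace $\mathcal W\subset\mathbb R^d$, spanned by integer vectors, such that $\dim A\mathcal W\ge5$ and
$$
\int_{h\in\mathcal W,\ |h|\le1}\ \prod_{i=1}^8\sigma_i(B[h])^{-1/2}\,dh<\infty .
$$

(b) There is a nine-dimensional subspace $\mathcal L\subset\mathbb R^d$ on which $B$ vanishes and $A$ is nondegenerate.

Assumptions 1 and 2 are the usual conditions for a local limit theorem. Assumption 3 asks that the null surface bend in enough directions, and it implies $k\ge5$. The next lemma, proved in §6.4, shows that it is mild.

**Lemma 2.1.** *If $k\ge31$, Assumption 3 holds for every $B$. If $d\ge8$ and $k\ge5$, it holds for Lebesgue almost every $B$.*

### 2.1 Linear Exponential Family

The slope $\nu=K_{\lambda\lambda}^{-1}K_{\lambda\psi}$ is the regression coefficient of $U$ on $V$. The function $\min_\lambda\{K(\psi,\lambda)-\lambda^\top\chi\}$ has $\psi$-derivative $\tau$ and $\chi$-Hessian $-K_{\lambda\lambda}^{-1}$. Hence, differentiating with $\chi$ fixed,
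$$
A=-\frac{\partial}{\partial\psi}K_{\lambda\lambda}^{-1},\qquad \operatorname{tr}(AK_{\lambda\lambda})=\frac{\partial}{\partial\psi}\log|K_{\lambda\lambda}| .
$$
This trace is the coefficient $\gamma_1$ in the nuisance parameter adjustment of Tang and Reid (2022). The trace of $AK_{\lambda\lambda}$ thus biases $r$, while its rank will control the effect of discreteness.

Let $i_{\rm p}(\psi,\chi)=\partial\tau/\partial\psi>0$ and $i_0=i_{\rm p}(\psi_0,\chi_0)$. For $S/n=\mu$ near $\mu_0$,
$$
r^2=2n\int_{\psi_0}^{\hat\psi}(\psi-\psi_0)\,i_{\rm p}(\psi,\chi)\,d\psi .
$$
So $r=n^{1/2}R(\mu)$, where $R$ is smooth and $\partial R/\partial\tau=i_0^{-1/2}$ at $\mu_0$. The ratio $q/r$ is a smooth function of $\mu$ that equals one where $R=0$. Therefore
$$
r^\star=n^{1/2}R(\mu)+n^{-1/2}D(\mu),\qquad D=R^{-1}\log(q/r), \tag{3}
$$
with $D$ smooth.

The lattice saddlepoint expansion (Jensen, 1995) states that, uniformly for integer $s$ with $s/n$ near $\mu_0$,
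$$
\Pr(S=s)=(2\pi)^{-(d+1)/2}|j(\hat\theta)|^{-1/2}e^{l(\theta_0)-l(\hat\theta)}\{1+b(s/n)/n+O(n^{-2})\}, \tag{4}
$$
with $b$ smooth. For real $s$, let $p_n(s)$ be the right side without its remainder, multiplied by a smooth nonnegative cut-off in $s/n$ that has small support and equals one near $\mu_0$. By (4) and Chernoff's bound,
$$
\sum_s|\Pr(S=s)-p_n(s)|=O(n^{-2}). \tag{5}
$$
Put $\bar s=(s-n\mu_0)/n^{1/2}$ and $\bar p_n(\bar s)=n^{(d+1)/2}p_n(s)$. The family $\bar p_n$ is admissible, because $\{l(\hat\theta)-l(\theta_0)\}/n$ is a smooth function of $s/n$ with a nondegenerate minimum of zero at $\mu_0$.

### 2.2 General Statistics

We call $T_n$ a *smooth statistic* if $T_n=n^{1/2}H(S/n,1/n)$ whenever $S/n$ is near $\mu_0$, where $H$ is smooth near $(\mu_0,0)$, $H(\mu_0,0)=0$ and $\partial H/\partial\tau>0$. For such a statistic we let $\tau=f(\chi)$ be the zero set of $H(\cdot,0)$, and define $\nu$, $A$, $B$, $k$ and $\omega$ from this $f$. By (3), $r^\star$ is a smooth statistic, with $f$ as in §1.1.

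The distribution function obtained by treating the data as continuous is
$$
Q_n(t)=\int_{T_n(s)\le t}p_n(s)\,ds .
$$

## 3. Accuracy of $r^\star$ on a Lattice

We first reduce the effect of discreteness to exponential sums with a cubic phase. Let $J(\chi,z,\epsilon)$ be the solution $\tau$ of $H(\tau,\chi,\epsilon)=z$, and put
$$
F(v,t)=nJ(v/n,\ t/n^{1/2},\ 1/n).
$$
For $|t|\le\log n$, on the support of $p_n$, we have $T_n\le t$ exactly when $u\le F(v,t)$.

Write $x=v-n\chi_0$ and $y=x/n^{1/2}$. Since $J(\chi,0,0)=f(\chi)$, Taylor's theorem gives
$$
F(v,t)=F(n\chi_0,t)+P(x)+\frac{\rho(y)}{n},\qquad P(x)=\nu_n^\top x+\frac{x^\top A_nx}{2n}+\frac{B(x)}{6n^2}. \tag{6}
$$
Here $\nu_n-\nu$ and $A_n-A$ depend on $t$ and are $O\{(1+|t|)n^{-1/2}\}$. The function $\rho$ and each of its derivatives are $O\{(1+|t|+|y|)^4\}$.

**Lemma 3.1.** *Under Assumptions 1 and 2, for $|t|\le\log n$,*
$$
|\Pr(T_n\le t)-Q_n(t)|\lesssim n^{-3/2}+n^{-1/2}\sum_{m=1}^n\frac{|E_m|}{m},
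$$
*where*
$$
E_m=n^{-d/2}\sum_{x\in\mathbb Z^d-n\chi_0}a_m(x/n^{1/2})\,e\{mP(x)\}
$$
*and the functions $a_m$, indexed by $m$, $n$ and $t$, form an admissible family.*

*Proof.* Let $\beta_1(z)=z-\lfloor z\rfloor-1/2$ and $\beta_2(z)=\sum_{m\ne0}e(mz)/(2\pi^2m^2)$. For smooth $g$ of compact support, the Euler–Maclaurin formula is
$$
\sum_{u\le F}g(u)=\int_{-\infty}^Fg-\beta_1(F)g(F)+\tfrac12\beta_2(F)g'(F)+O\Big(\int|g'''|\Big). \tag{7}
$$
Apply it to $p_n(\cdot,v)$ and sum over $v$. The remainders total $O(n^{-3/2})$. The first term is $n^{-d/2}$ times an admissible function of $y$, so by Poisson summation its sum over $v$ is $Q_n(t)+O(n^{-2})$. Together with (5), this gives
$$
\Pr(T_n\le t)-Q_n(t)=n^{-d/2}\sum_v\Big\{-\frac{a^{(1)}(y)\beta_1(F)}{n^{1/2}}+\frac{a^{(2)}(y)\beta_2(F)}{2n}\Big\}+O(n^{-3/2}).
$$
Here $a^{(1)}\ge0$ and $a^{(2)}$ are $\bar p_n$ and its derivative in the first argument, evaluated at $s=(F(v,t),v)$. At that point $T_n=t$, so $|t|\lesssim1+|\bar s|$. Hence both functions and all their derivatives are $O\{e^{-c(|y|^2+t^2)}\}$.

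By Vaaler (1985), there are coefficients with $|c_m|\le1/(2\pi|m|)$ such that, for all $z$,
$$
\Big|\beta_1(z)-\sum_{1\le|m|\le n}c_me(mz)\Big|\le\frac1{2n+2}\sum_{|m|\le n}\Big(1-\frac{|m|}{n+1}\Big)e(mz).
$$
Use this with the nonnegative weight $a^{(1)}$, and truncate the series for $\beta_2$ at $|m|=n$. The term $m=0$ and the truncation cost $O(n^{-3/2})$. Negative frequencies give complex conjugates. Finally substitute (6). For $m\le n$ the functions $a^{(i)}e(m\rho/n)$ are admissible, and we take $a_m$ to be whichever of the two gives the larger $|E_m|$. ∎

**Theorem 3.2.** *Under Assumptions 1–3, for a smooth statistic $T_n$ and every finite $w>\max(\omega,1+2/k)$,*
$$
\sup_t|\Pr(T_n\le t)-Q_n(t)|=O\big(n^{-3/2}+n^{-1/2-(k+2)/(4w)}\big).
$$

**Theorem 3.3.** *Under Assumptions 1–3, the same bound holds for $\sup_t|\Pr(r^\star\le t)-\Phi(t)|$. In particular, (1) holds whenever*
$$
\omega<\frac{k+2}{4}. \tag{8}
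$$

*Proof.* **General statistics.** Lemmas 6.2 and 6.3 below show that
$$
\sum_{m\le n^{1/2}}\frac{|E_m|}m\lesssim n^{-1}+n^{-(k+2)/(4w)},\qquad \sum_{n^{1/2}<m\le n}\frac{|E_m|}m\lesssim n^{-1}.
$$
Lemma 3.1 then gives the result for $|t|\le\log n$. By (5) and Poisson summation, $Q_n(\infty)=1+O(n^{-2})$. By (5) and admissibility of $\bar p_n$, both distributions put mass $O(n^{-2})$ on $|t|>\log n$. This proves Theorem 3.2.

**The modified likelihood root.** It remains to show that $Q_n=\Phi+O(n^{-3/2})$, which is the classical calculation for continuous data. We have $|j(\hat\theta)|=j_{\rm p}(\hat\psi)|j_{\lambda\lambda}(\hat\theta)|$ and $r\,\partial r/\partial u=\hat\psi-\psi_0$. Also, $\hat\lambda_{\psi_0}$ and $l(\theta_0)-l_{\rm p}(\psi_0)$ depend on $v$ alone. The leading factor in (4) is therefore
$$
g_n(v)\,\phi(r)\,\frac rq\,\frac{\partial r}{\partial u}
$$
for some function $g_n$. By (3),
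$$
\phi(r)\frac rq=\phi(r^\star)e^{D^2/(2n)},\qquad \frac{\partial r^\star}{\partial u}=\frac{\partial r}{\partial u}\Big(1+\frac1n\frac{\partial D/\partial\tau}{\partial R/\partial\tau}\Big).
$$
All the terms of order $1/n$ have coefficients that are smooth in $s/n$. Absorbing their values at $\mu_0$ into $g_n$, we find that for $s/n$ near $\mu_0$ both $p_n(s)$ and, at integer points, $\Pr(S=s)$ equal
$$
g_n(v)\,\phi(r^\star)\frac{\partial r^\star}{\partial u}\,\big[1+O\{n^{-3/2}(1+|\bar s|)\}\big]. \tag{9}
$$
For small $c$, the complement of the region $\{|v/n-\chi_0|\le c,\ |r^\star|\le cn^{1/2}\}$ has exponentially small mass. Integrating (9) over this region gives $Q_n(t)=C_n\Phi(t)+O(n^{-3/2})$, with $C_n$ free of $t$. Letting $t\to\infty$ shows that $C_n=1+O(n^{-3/2})$.

Finally, $k\ge5$ implies $1+2/k<(k+2)/4$, so under (8) we may take $w=(k+2)/4$. ∎

**Remark 1.** The location-scale approximation $r^\dagger$ of Tang and Reid (2022) is the linear Taylor polynomial of $r^\star$ in $r$, with the data held fixed. It inherits (1). Indeed $r^\dagger-r^\star=O(n^{-3/2}r^2)$ for $S/n$ near $\mu_0$. Outside an event of probability $O(n^{-2})$, the two statistics can therefore lie on opposite sides of $t$ only if $|t|\lesssim\log n$ and $|r^\star-t|\lesssim(1+t^2)n^{-3/2}$. By (1), this has probability $O(n^{-3/2})$.

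**Corollary 1.** *Fix $\psi_0$, let $\lambda_0$ range over the values satisfying Assumption 1, and suppose that Assumption 2 holds. Then (1) holds for almost every $\lambda_0$ that satisfies Assumption 3. If $k\ge31$ at a single $\lambda_0$, then (1) holds for almost every $\lambda_0$.*

*Proof.* The matrix $A$ is analytic on a convex open set of values of $\lambda_0$, so its rank takes its maximum value outside a null set. Near a point of maximum rank $k$, some $k$ coordinates of $\nu$ define a submersion. Almost every point of $\mathbb R^k$ has exponent $1+1/k$, and the exponent of $\nu$ is at most that of any subvector. Hence $\omega\le1+1/k$ almost everywhere, which gives (8) when $k\ge5$. The last claim follows from Lemma 2.1. ∎

We next compare $r^\star$ with the conditional $p$-values
$$
p_{\rm ex}=\Pr(U\le u\mid V=v),\qquad p_{\rm mid}=p_{\rm ex}-\tfrac12\Pr(U=u\mid V=v),
$$
evaluated at the observed $(u,v)$.

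**Corollary 2.** *Under Assumptions 1–3 and (8), for each fixed $t$,*
$$
\begin{aligned}
\Pr\{p_{\rm ex}\le\Phi(t)\}&=\Phi(t)-\frac{\phi(t)}{2(ni_0)^{1/2}}+O(n^{-1}\log n),\\
\Pr\{p_{\rm mid}\le\Phi(t)\}&=\Phi(t)+\frac{t\phi(t)}{12\,ni_0}+O(n^{-3/2}\log n),\\
\Pr\{\Phi(r^\star)\le\Phi(t)\}&=\Phi(t)+O(n^{-3/2}).
\end{aligned}
$$

*Proof.* We may assume $|\bar s|\le\log n$. Let $g(u)=\phi(r^\star)\,\partial r^\star/\partial u$, cut off smoothly where it is exponentially small. By (7) and (9), $g$ differs from the conditional mass function of $U$ by $O(n^{-3/2}\log n)$ in total. At an integer $F=u$, formula (7) gives
$$
p_{\rm ex}=\Phi(r^\star)+\tfrac12g(u)+\tfrac1{12}g'(u)+O(n^{-3/2}\log n),
$$
and $p_{\rm mid}$ has the same expansion without the second term. By (3),
$$
g(u)=\frac{\phi(r^\star)}{(ni_0)^{1/2}}+O(n^{-1}\log n),\qquad g'(u)=-\frac{r^\star\phi(r^\star)}{ni_0}+O(n^{-3/2}\log n).
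$$
Solve each inequality for $r^\star$ and apply (1). ∎

## 4. $r^\star$ in Low Dimensions

When $A$ is nonsingular the threshold in (8) cannot be raised. In low dimensions every parameter value lies above it.

**Theorem 4.1.** *Under Assumptions 1 and 2, let $T_n$ be a smooth statistic with $A$ nonsingular, and put $\Delta_n=\sup_t|\Pr(T_n\le t)-\Phi(t)|$. Suppose that $w>\max\{1,(d+2)/4\}$ and $\liminf_m m^{w-1}\|m\nu\|<\infty$. Then, for some $c>0$ and infinitely many $n$,*
$$
\Delta_n\ge c\,n^{-1/2-(d+2)/(4w)} .
$$
*If $\nu$ is rational, then $\Delta_n\ge cn^{-1/2}$ for all large $n$.*

*Proof.* Take a large $m$ and $\ell\in\mathbb Z^d$ with $|\nu-\ell/m|\lesssim m^{-w}$, and set $n=\lceil m^{2w}\rceil$. Then $m\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. For $|t|\le1$ define
$$
y_t=n^{1/2}A^{-1}(\ell/m-\nu_n),\qquad \Lambda(t)=F(n\chi_0,t)-n\ell^\top\chi_0/m-\tfrac12y_t^\top Ay_t .
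$$
The vector $y_t$ and its derivatives are bounded. With $c_0=(\partial J/\partial z)(\chi_0,0,0)>0$,
$$
\partial F/\partial t=c_0n^{1/2}+O(1+|y|),\qquad \Lambda'=c_0n^{1/2}+O(1),
$$
and the higher $t$-derivatives of $F$ and $\Lambda$ are bounded.

Let $\zeta\ge0$ be smooth, nonzero and supported in $[-1,1]$, and put $\Psi(t)=\zeta(t)e\{-m\Lambda(t)\}$. Repeated integration by parts gives $\int\Psi\,d\Phi=O(n^{-2})$, so
$$
|\mathbb E\Psi(T_n)|\le\Delta_n\int|\Psi'|+O(n^{-2})\lesssim mn^{1/2}\Delta_n+n^{-2}. \tag{10}
$$

To evaluate the left side, use (5), apply Poisson summation in $u$, and substitute $u=F(v,t)$. This gives
$$
\mathbb E\Psi(T_n)=n^{-d/2}\sum_{v:\,|y|\le\log n}\ \sum_{m'\in\mathbb Z}\int a(y,t)\zeta(t)\,e\{m'F(v,t)-m\Lambda(t)\}\,dt+O(n^{-2}),
$$
where $a(y,t)=n^{d/2}p_n(F,v)\,\partial F/\partial t$. The function $a$ and its $t$-derivatives are admissible, and $a$ is bounded away from zero for bounded $y$.

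For $m'\ne m$, the phase has derivative at least $c|m'-m|n^{1/2}$ in absolute value, and its higher derivatives are $O(|m'-m|n^{1/2})$. By integration by parts these terms total $O(n^{-2})$.

In the term $m'=m$ we restore the full sum over $v$ and subtract the integer $\ell^\top v$ from the phase. The phase becomes
$$
\tfrac m2(y-y_t)^\top A(y-y_t)+mn^{-1/2}\rho_1(y),
$$
where $\rho_1$ and its derivatives are $O\{(1+|y|)^3\}$. We absorb the second term into the amplitude, which remains admissible. Each $y$-derivative of the summand costs a factor $m\le n^{1/2-\epsilon}$, so Poisson summation replaces $n^{-d/2}\sum_v$ by $\int dy$ with error $O(n^{-2})$. By stationary phase, this integral is
$$
m^{-d/2}\,|\det A|^{-1/2}\,e(\operatorname{sgn}A/8)\,\{a(y_t,t)+O(m^{-1}+mn^{-1/2})\},
$$
where $\operatorname{sgn}A$ is the signature of $A$.

Integrating against $\zeta$ gives $|\mathbb E\Psi(T_n)|\ge cm^{-d/2}$, which is much larger than $n^{-2}$. By (10), $\Delta_n\ge cn^{-1/2}m^{-1-d/2}$, as required. If $\nu$ is rational, apply the same argument with one large fixed $m$ such that $m\nu\in\mathbb Z^d$. ∎

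**Corollary 3.** *Under Assumptions 1 and 2, if $d\le3$ and $A$ is nonsingular, then (1) fails. For $d=1,2,3$ the error is infinitely often at least a constant times $n^{-7/8}$, $n^{-7/6}$ and $n^{-23/16}$, respectively.*

*Proof.* Dirichlet's theorem allows $w=1+1/d$, which exceeds $(d+2)/4$ when $d\le3$. ∎

**Remark 2.** Suppose that Assumptions 1–3 hold and $A$ is nonsingular. Then (1) holds for $\omega<(d+2)/4$. For $\omega>(d+2)/4$ it fails, and the two bounds together give, for $r^\star$,
$$
\limsup_{n\to\infty}\frac{\log\Delta_n}{\log n}=-\frac12-\frac{d+2}{4\omega}.
$$
Rational slopes are dense, so the constant in (1) cannot be locally uniform in $\lambda_0$. We do not settle the boundary value $\omega=(d+2)/4$ or the dimensions $4\le d\le7$, and we do not expect the rank 31 to be optimal.

## 5. Examples

### 5.1 Logistic Regression with Sampled Covariates

Consider a multinomial $2\times2\times N$ table of exposure, response and stratum, with common log odds ratio $\psi$. We test conditional independence, $\psi_0=0$. Here $U$ counts the exposed responders and $d=3N-1$. Let $c_i$ be the probability of stratum $i$. Let $a_i$ and $b_i$ be the probabilities of lying in that stratum and, respectively, being exposed or responding. Then $f=\sum_ia_ib_i/c_i$.

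Mark true values by a superscript $0$ and use the coordinates
$$
x_i=a_i-c_ia_i^0/c_i^0,\qquad y_i=b_i-c_ib_i^0/c_i^0,\qquad z_i=c_i-c_i^0,
$$
where $z_N=-\sum_{i<N}z_i$. Up to an affine function, $f=\sum_ix_iy_i/(c_i^0+z_i)$. Thus $k=2N$ and the cubic term is $-\sum_ix_iy_iz_i/(c_i^0)^2$.

If $N\ge4$, the $9\times9$ block of $B[h]$ for the first three strata has determinant a nonzero multiple of $\prod_{i\le3}x_iy_iz_i$, in the coordinates of $h$. On the unit ball, therefore,
$$
\prod_{i\le8}\sigma_i(B[h])\gtrsim\prod_{i\le9}\sigma_i(B[h])\gtrsim\prod_{i\le3}|x_iy_iz_i| .
$$
So Assumption 3(a) holds with $\mathcal W=\mathbb R^d$ at every null parameter value.

The within-stratum probabilities $a_i^0/c_i^0$ and $b_i^0/c_i^0$ are coordinates of $\nu$. Hence (1) holds as soon as one of them has approximation exponent below $(N+1)/2$. Almost every real number has exponent 2, so four strata suffice. For $N=1$, Corollary 3 shows that (1) always fails.

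### 5.2 Logistic Regression with Fixed Group Sizes

Suppose instead that each of $N$ strata contains two binomial samples whose sizes are fixed integer multiples of $n$, and that $\psi_0\ne0$. Then $d=N$ and $f=\sum_if_i(\chi_i)$. The success probabilities in a stratum satisfy $\pi_1(1-\pi_0)=e^{\psi_0}\pi_0(1-\pi_1)$, so the graph of $f_i$ is an arc of a hyperbola. Hence $f_i''$ never vanishes, and $f_i'''$ vanishes only at isolated points.

Since $B[h]=\operatorname{diag}(f_i'''h_i)$, Assumption 3(a) holds almost everywhere when $N\ge8$. Thus (1) holds for almost every $\lambda_0$ with eight or more strata, and for no $\lambda_0$ with three or fewer.

### 5.3 Association among Binary Responses

Let each $v_i\in\{0,1\}^d$, and let $u_i$ count the pairs of its coordinates that both equal one. The hypothesis $\psi_0=0$ is mutual independence, and $f(\chi)=\sum_{a<b}\chi_a\chi_b$. For $d\ge9$ the matrix $A$ is nonsingular and $B=0$. Assumption 3(b) holds, although 3(a) does not, and (1) holds for almost every $\lambda_0$.

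## 6. Additional Proof Details

### 6.1 Gaussian Sums

For $\Sigma\succeq I$ and real symmetric $M$, let
$$
\Theta=|\Sigma|^{-1/2}\sum_{x\in\mathbb Z^d+z}e^{-\pi x^\top\Sigma^{-1}x}\,e(\tfrac12x^\top Mx+\xi^\top x),\qquad \vartheta_\Sigma(M)=\sup_{z,\xi}|\Theta|,
$$
and put $\tilde M=\Sigma^{1/2}M\Sigma^{1/2}$. Inequality (13) below is a Gaussian form of the multiplicative inequality of Bentkus and Götze (1997).

**Lemma 6.1.** *With constants depending only on $d$, we have $\vartheta_\Sigma(M)\lesssim1$ and*
$$
|\Theta|\le|I+\tilde M^2|^{-1/4}\sum_{\ell\in\mathbb Z^d}\exp\{-\pi(\ell-\xi)^\top(\Sigma^{-1}+M\Sigma M)^{-1}(\ell-\xi)\}, \tag{11}
$$
$$
\vartheta_\Sigma(M)\lesssim|I+\tilde M^2|^{-1/4}\,|I+M\Sigma M|^{1/2}, \tag{12}
$$
$$
\vartheta_{2\Sigma}(M)\,\vartheta_{2\Sigma}(M')\lesssim\vartheta_\Sigma(M-M'). \tag{13}
$$

*Proof.* Poisson summation gives (11), because the real part of $(\Sigma^{-1}-iM)^{-1}$ is $(\Sigma^{-1}+M\Sigma M)^{-1}$. The case $M=0$ shows that, for every $\Sigma\succeq I$,
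$$
\sup_z\sum_{x\in\mathbb Z^d+z}e^{-\pi x^\top\Sigma^{-1}x}\lesssim|\Sigma|^{1/2}. \tag{14}
$$
This gives $\vartheta_\Sigma(M)\lesssim1$. For (12), enlarge $\Sigma^{-1}+M\Sigma M$ to $I+M\Sigma M$ in (11) and apply (14).

For (13), multiply a sum over $x$ by the conjugate of a sum over $x'$. Put $h=x-x'$ and $\bar x=(x+x')/2$. The weight factors as
$$
\exp(-\pi\bar x^\top\Sigma^{-1}\bar x)\,\exp(-\pi h^\top\Sigma^{-1}h/4).
$$
For fixed $h$, the point $\bar x$ runs over a translate of $\mathbb Z^d$, and the phase is $\frac12\bar x^\top(M-M')\bar x$ plus an affine function. The sum over $\bar x$ therefore has modulus at most $|\Sigma|^{1/2}\vartheta_\Sigma(M-M')$. Now sum over $h$ using (14). ∎

### 6.2 Order of the Low Frequencies

**Lemma 6.2.** *If $k\ge1$ and $w>\max(\omega,1+2/k)$, then*
$$
\sum_{m\le n^{1/2}}|E_m|/m\lesssim n^{-1}+n^{-(k+2)/(4w)}.
$$

*Proof.* For $m\le n^{1/2}$ the cubic factor $e\{mn^{-1/2}B(y)/6\}$ can be absorbed into $a_m$. Apply (2), and then (11) with $\Sigma=\kappa nI$ and $M=mA_n/n$. We have $\sigma_k(\tilde M)\ge cm$ and $\Sigma^{-1}+M\Sigma M\preceq C(m^2/n)I$. Hence
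$$
|E_m|\lesssim m^{-k/2}\int|\check a_m(\xi)|\sum_\ell\exp\Big\{-\frac{cn}{m^2}\big|\ell-m\nu_n-n^{-1/2}\xi\big|^2\Big\}\,d\xi .
$$
In particular $|E_m|\lesssim m^{-k/2}$.

Choose $\epsilon>0$ so that $w'=(1-2\epsilon)w$ still exceeds $\max(\omega,1+2/k)$, and set $\delta=n^{\epsilon-1/2}$. Call $m$ *resonant* if $\|m\nu\|\le m\delta$. If $m$ is not resonant and $|\xi|\le n^{\epsilon/2}$, then
$$
|\ell-m\nu_n-n^{-1/2}\xi|\ge\tfrac12|\ell-m\nu|\quad\text{for all }\ell,
$$
so the sum over $\ell$ is $O\{\exp(-cn^{2\epsilon})\}$. The rapid decay of $\check a_m$ handles larger $\xi$. Thus $E_m=O(n^{-2})$ for nonresonant $m$.

Since $w'>\omega$, we have $\|m\nu\|\ge cm^{1-w'}$ for all $m\ge1$. Resonant integers therefore exceed $cm_0$, where $m_0=\delta^{-1/w'}$. Applying the same inequality to a difference shows that distinct resonant integers in $[L,2L)$ are at least $c(L\delta)^{-1/(w'-1)}$ apart. That interval thus contains $O\{1+(L/m_0)^{w'/(w'-1)}\}$ of them. As $w'/(w'-1)<1+k/2$, summing over dyadic $L\ge cm_0$ gives
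$$
\sum_{m\ \rm resonant}m^{-1-k/2}\lesssim m_0^{-1-k/2}=n^{-(k+2)/(4w)}. \qquad∎
$$

### 6.3 Order of the High Frequencies

**Lemma 6.3.** *Under Assumption 3,*
$$
\sum_{n^{1/2}<m\le n}|E_m|/m\lesssim n^{-1}.
$$

*Proof.* Put $\alpha=m/n\in[n^{-1/2},1]$. By (2), it suffices to bound
$$
G_m=n^{-d/2}\sum_{x\in\mathbb Z^d-n\chi_0}g(x)\,e\{\varphi(x)\},\qquad g(x)=e^{-\pi|x|^2/(\kappa n)},
$$
uniformly over all $\varphi$ equal to $mP$ plus a linear function.

**Case (a).** We use Weyl–van der Corput differencing along $\mathcal W$. Let $d'=\dim\mathcal W$. Let $\mathcal H$ be the set of $h\in\mathcal W\cap\mathbb Z^d$ with $|h|\le n^{1/2}$, which has size of order $n^{d'/2}$. Replace $x$ by $x+h$, average over $\mathcal H$, and apply the Cauchy–Schwarz inequality with weight $g(x)$:
$$
|G_m|^2\lesssim n^{-d'}\sum_{h_1,h_2\in\mathcal H}\Big|n^{-d/2}\sum_x\frac{g(x+h_1)g(x+h_2)}{g(x)}\,e\{\varphi(x+h_1)-\varphi(x+h_2)\}\Big| .
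$$
Put $x'=x+h_1+h_2$ and $h=h_1-h_2$. The weight is $g(x')$ times the bounded factor $\exp\{2\pi h_1^\top h_2/(\kappa n)\}$. The phase is quadratic in $x'$, with Hessian $M=\alpha B[h]/n$ and gradient $\alpha A_nh+O(\alpha)$ at the origin. For $\Sigma=\kappa nI$ we have $\Sigma^{-1}+M\Sigma M\preceq C\alpha^2I$. So (11) gives
$$
|G_m|^2\lesssim n^{-d'/2}\sum_{\substack{h\in\mathcal W\cap\mathbb Z^d\\ |h|\le2n^{1/2}}}\Omega(\alpha h)\sum_\ell e^{-c|\ell/\alpha-A_nh|^2},\qquad \Omega(z)=|I+B[z]^2|^{-1/4}.
$$

Partition $\mathcal W$ into cubes of side $1/\alpha$. Singular values are Lipschitz functions of the matrix, so $\Omega(\alpha h)$ varies by a bounded factor on each cube $\mathcal C$. We claim that
$$
\sum_{h\in\mathcal C\cap\mathbb Z^d}\ \sum_\ell e^{-c|\ell/\alpha-A_nh|^2}\lesssim\alpha^{5-d'} .
$$
Order a basis of $\mathcal W\cap\mathbb Z^d$ so that its first five vectors have independent images under $A$, and hence uniformly independent images under $A_n$. There are $O(\alpha^{5-d'})$ choices for the other coordinates of $h$. For each choice and each $\ell$, the sum over the first five coordinates is at most $C\exp\{-c'\operatorname{dist}(\ell,\alpha A_n\mathcal C)^2\}$. The set $\alpha A_n\mathcal C$ has bounded diameter, so the sum of these bounds over $\ell$ is $O(1)$. This proves the claim.

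Now $\Omega(z)\le\prod_{i\le8}\sigma_i(B[z])^{-1/2}$, which is homogeneous of degree $-4$ and locally integrable on $\mathcal W$. Since $\alpha n^{1/2}\ge1$,
$$
|G_m|^2\lesssim n^{-d'/2}\alpha^{5-d'}\int_{z\in\mathcal W,\ |z|\le C\alpha n^{1/2}}\Omega(z)\,dz\lesssim n^{-d'/2}\alpha^{5-d'}(\alpha n^{1/2})^{d'-4}=\alpha n^{-2}.
$$
Thus $|E_m|/m\lesssim m^{-1/2}n^{-3/2}$, and the sum over $m\le n$ is $O(n^{-1})$.

**Case (b).** Let $\Pi$ be the orthogonal projection onto $\mathcal L$, which need not be a rational subspace, and put
$$
\Sigma=n\Pi+(I-\Pi).
$$
The Gaussian weight with this matrix describes a slab of length $n^{1/2}$ along $\mathcal L$ and thickness one. If $Z$ is centred normal with covariance $(\kappa nI-\Sigma)/(2\pi)$, then
$$
(\kappa n)^{-d/2}g(x)=\mathbb E\big[|\Sigma|^{-1/2}e^{-\pi(x-Z)^\top\Sigma^{-1}(x-Z)}\big].
$$
With $x=Z+x'$, the phase is an affine function of $x'$ plus
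$$
\frac\alpha2\,x'^\top A_Zx'+\frac{\alpha B(x')}{6n},\qquad A_Z=A_n+B[Z]/n .
$$

Write $x'=\Sigma^{1/2}y'$. Since $B(\Pi y')=0$, the term of order $n^{3/2}$ in $B(x')$ vanishes. Hence $\alpha B(x')/(6n)$ is a polynomial in $y'$ with bounded coefficients, and the Fourier transform of $e^{-\pi|y'|^2/2}e\{\alpha B(x')/(6n)\}$ is bounded in $L^1$. Fourier inversion then removes the cubic term:
$$
|E_m|\lesssim\mathbb E\,\eta_m,\qquad \eta_m=\vartheta_{2\Sigma}(mA_Z/n).
$$
The distribution of $Z$ does not depend on $m$, and the event $|Z|>n^{3/4}$ makes an exponentially small contribution. It is therefore enough to prove $\sum_m\eta_m/m\lesssim n^{-1}$ uniformly for $|Z|\le n^{3/4}$, where $A_Z=A+o(1)$.

Let $M=\beta A_Z$ with $|\beta|\le1$. Since $\Pi\tilde M\Pi=n\beta\,\Pi A_Z\Pi$, we have $\sigma_9(\tilde M)\ge cn|\beta|$. Also, $M\Sigma M$ is a bounded matrix plus a matrix of rank at most nine and norm $O(n\beta^2)$. By (12),
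$$
\vartheta_\Sigma(\beta A_Z)\lesssim\frac{(1+n^{1/2}|\beta|)^9}{(1+n|\beta|)^{9/2}}\lesssim(1+n|\beta|)^{-9/2}+|\beta|^{9/2},
$$
and the same holds with $2\Sigma$ in place of $\Sigma$. With (13) this gives, for $n^{1/2}\le m,m'\le n$,
$$
\eta_m\lesssim(m/n)^{9/2},\qquad \eta_m\eta_{m'}\lesssim(1+|m-m'|)^{-9/2}+(|m-m'|/n)^{9/2}.
$$

If $\eta_m\ge\delta$ and $\eta_{m'}\ge\delta$, it follows that either $1+|m-m'|\le C\delta^{-4/9}$ or $|m-m'|\ge cn\delta^{4/9}$. Consider the frequencies in a block $[L,2L)\cap[1,n]$ with $n^{1/2}\le L\le n$, and put $\gamma=L/n$. Cutting the block into intervals shorter than $cn\delta^{4/9}$ shows that at most $C\delta^{-4/9}(1+\gamma\delta^{-4/9})$ of these frequencies have $\eta_m\ge\delta$. Therefore, summing over the block,
$$
\sum_m\eta_m\lesssim\int_0^{C\gamma^{9/2}}\big(\delta^{-4/9}+\gamma\,\delta^{-8/9}\big)\,d\delta\lesssim\gamma^{3/2}.
$$
The block contributes $O(\gamma^{1/2}/n)$ to $\sum_m\eta_m/m$, and the sum over dyadic blocks is $O(n^{-1})$. ∎

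### 6.4 Proof of Lemma 2.1

The first part is a real version of the dichotomy for cubic forms used by Davenport (1963) and Schmidt (1985). Suppose that $k\ge31$, and consider the real algebraic cone
$$
\mathcal Z=\{h:\operatorname{rank}B[h]\le7\}.
$$

Suppose first that $\dim\mathcal Z\le d-5$. The lines in $\mathcal Z\cup\ker A$ form a compact semialgebraic family of dimension at most $d-6$. The five-dimensional subspaces containing a given line have codimension $d-5$ in the Grassmannian. Hence the five-dimensional subspaces that contain none of these lines form a nonempty open set, which includes some $\mathcal W$ spanned by integer vectors. On $\mathcal W$ the matrix $A$ is injective, and $\sigma_8(B[h])\ge c|h|$ by compactness. The integrand in Assumption 3(a) is then $O(|h|^{-4})$, which is locally integrable in five dimensions.

Suppose instead that $\dim\mathcal Z\ge d-4$. Then $\mathcal Z$ contains a smooth manifold of dimension at least $d-4$ on which the rank of $B[h]$ is constant. Take a point $h_0$ of this manifold, with tangent space $\mathcal T$, and let $\mathcal N=\ker B[h_0]$. Because the rank is constant, along any curve $h(s)$ in the manifold with $h(0)=h_0$, each $x\in\mathcal N$ extends to a smooth $x(s)$ with $B[h(s)]x(s)=0$. Differentiating at zero and multiplying by $x^\top$ gives $B(h'(0),x,x)=0$.

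Thus $B$ vanishes on $\mathcal T\cap\mathcal N$, which has codimension at most $4+7=11$. The restriction of $A$ to this space has rank at least $31-22=9$, so it is nondegenerate on a nine-dimensional subspace. This is Assumption 3(b).

For the second part, take $\mathcal W=\mathbb R^d$ and give $B$ a nondegenerate Gaussian distribution. For each unit vector $h$, the map $B\mapsto B[h]$ is onto the symmetric matrices. By compactness, the densities of the matrices $B[h]$ are bounded by a fixed multiple of one product Gaussian density.

The product $\sigma_1\cdots\sigma_8$ is at least the absolute value of the leading $8\times8$ minor. Each leading minor is affine in its last diagonal entry, with the preceding minor as coefficient, and $\int|as+b|^{-1/2}\phi(s)\,ds\lesssim|a|^{-1/2}$. Integrating out the eight diagonal entries in turn, and using homogeneity, gives
$$
\mathbb E\prod_{i\le8}\sigma_i(B[h])^{-1/2}\lesssim|h|^{-4}.
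$$
This is locally integrable for $d\ge8$, so Assumption 3(a) holds almost surely by Fubini's theorem. ∎
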